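# A Stein phenomenon in bias reduction for kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of a kernel density estimator can be reduced additively or multiplicatively, and it depends on the density which method has the smaller asymptotic mean integrated squared error (AMISE). We show that the additive method can be improved at every sufficiently smooth density, by a nonlinear function of the same statistics. For spherically symmetric kernels on $\mathbb R^d$ with mild decay, and densities with four square-integrable derivatives, we find all regular scale-equivariant corrections that are asymptotically never worse than the additive one. For unimodal kernels, a strict improvement is obtained by correcting multiplicatively upwards and additively downwards. For the Gaussian kernel, we construct a strict improvement on Richardson extrapolation of every order $2p\ge4$, valid for all densities with $2p$ square-integrable derivatives. For nonnegative data, under smoothness and moment conditions, a fourth-order improvement is proved for a curve of Amoroso kernels that contains the gamma kernel. The error is unweighted throughout, and the density may have zeros.

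Keywords: nonparametric density estimation; bias reduction; generalized jackknife; Stein phenomenon; gamma kernel; Amoroso kernel

MSC: 62G07; 62G20

## 1. Introduction

A density estimator with a nonnegative kernel cannot, in general, profit from more than two derivatives of the density. This is classical for symmetric kernels; see Ouimet (2026) for the gamma kernel of Chen (2000). The usual remedy is to compute the estimator at several values of the smoothing parameter and extrapolate to zero. Schucany and Sommers (1977) did this additively. Terrell and Scott (1980) and Jones and Foster (1993) did it multiplicatively, so that the estimate stays nonnegative. Igarashi and Kakizawa (2015, 2017, 2020) developed these methods for asymmetric kernels. We refer to them as the SS, TS, and JF methods.

### 1.1. Additive versus multiplicative bias reduction

Suppose that $E[\widehat f_b]=f+bB_1+b^2B_2+o(b^2)$, where $b$ is the smoothing parameter. Igarashi and Kakizawa (2017), hereafter IK, studied the limiting estimators

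$$\widehat f_b-b\,\partial_b\widehat f_b\qquad\text{and}\qquad \widehat f_b\exp(-b\,\partial_b\widehat f_b/\widehat f_b),$$

the second with a small regularization. The two have the same asymptotic variance, and their leading biases are $-b^2B_2$ and $-b^2\{B_2-B_1^2/(2f)\}$.

IK proved that the first is the best SS type estimator, whatever the density. Between the additive and multiplicative types, however, their ranking depends on the case (their Figure 3), and the multiplicative type could be treated only under a weighted criterion (their Remark 4). Jones and Signorini (1997) likewise compared such methods density by density, and the best member of the family of Naito (2004) depends on the unknown density.

We ask whether some nonlinear correction beats the additive one at all smooth densities simultaneously, and, if so, which corrections do.

### 1.2. Nonnegativity as information about the bias

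Such a correction has to predict $B_2$ from $f$ and $B_1$. The following heuristic suggests that this is possible. The function $t\mapsto E[\widehat f_t(x)]$ is nonnegative. If its tangent $f(x)+tB_1(x)$ becomes negative, the function must bend upwards somewhere. Thus, a negative value of a Taylor polynomial extrapolated *forwards* is evidence about the next coefficient, which is the bias left by extrapolating *backwards*.

This reasoning can give the wrong sign at an individual point $x$. We prove that, for the kernels considered below, it always gives the right sign after integration over $x$.

### 1.3. Overview of the paper

The results are as follows.

- Theorem 1 classifies the fourth-order corrections that are asymptotically never worse than the additive one, for spherically symmetric kernels. The answer involves a sharp interval $0\le\tau\le2$, and the guaranteed gain is proportional to $\tau(2-\tau)$, as in James and Stein (1961). The gain can be large: for the Gaussian kernel and regular product densities, the ratio of the optimal AMISEs is $O(d^{-3})$ (Corollary 2).
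- Theorem 3 shows that, for the Laplace kernel, the comparison of the deterministic errors is exact for every $b$ and needs no smoothness.
- Theorem 4 and Corollary 5 give an explicit improvement at every order and in every dimension, for the Gaussian kernel.
- Theorem 6 establishes the phenomenon on a curve in the Amoroso family, and shows that it fails on one side of the curve.

The closest earlier comparison known to us is that of Hall and Tao (2002). They found that the second-order kernel estimator has a smaller integrated squared bias than the local log-linear estimator, whereas, at higher orders, either the kernel or the local likelihood method can be far better. Our fourth-order inequalities use integration by parts in the manner of Bernis (1996) and Jüngel and Matthes (2006). The higher-order inequality uses the dispersivity of the Laplacian in the sense of Phillips (1962).

Our comparisons keep the kernel statistics fixed. If the kernel may be changed, the bias constant at a fixed density can be made arbitrarily small (Mynbaev et al. (2014)).

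Section 2 defines the estimators, Section 3 states the results, and Appendix A contains the proofs.

**Notation** We write $y_\pm=\max(\pm y,0)$, $y_\pm^2=(y_\pm)^2$, and $0/0=0$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $MISE[\widehat f]=E\|\widehat f-f\|^2$. The set of probability densities in the Sobolev space $H^k(\mathbb R^d)$ is $\mathcal F_k$. The AMISE is the sum of the two leading terms of an MISE expansion, and the optimal AMISE is its minimum over $b$. Limits are taken as $n\to\infty$ with $f$ fixed, unless we say otherwise, and $C$ is a generic positive constant.

## 2. Bias-reduced estimators

### 2.1. Fourth-order corrections

Fix $a\in(0,1]$. For data in $\mathbb R^d$, we assume the following.

**A1.** $X_1,\ldots,X_n$ are independent, with a square-integrable density $f$.

**A2.** $b=b_n$ is nonrandom, $b\to0$, and $nb^{d/2}\to\infty$.

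**A3.** $K$ is a spherically symmetric density, with $K(u)\le C(1+|u|)^{-d-5}$. If $a=1$, then $K$ is also Lipschitz, and $|u\cdot\nabla K(u)|$ obeys the same bound.

Put $\mu_j=\int u_1^jK(u)du$ and $\widehat f_b(x)=n^{-1}b^{-d/2}\sum_iK((x-X_i)/\sqrt b)$. The additive estimators are

$$\widehat f_b^{(SS_a)}=\frac{\widehat f_b-a\widehat f_{b/a}}{1-a}\quad(a<1),\qquad \widehat f_b^{(SS_1)}=\widehat f_b-b\,\partial_b\widehat f_b.\tag{1}$$

Their kernels are $K_a(u)=\{K(u)-a^{1+d/2}K(\sqrt a\,u)\}/(1-a)$ and $K_1(u)=(1+d/2)K(u)+u\cdot\nabla K(u)/2$.

A function of $\widehat f_b$ and $\widehat f_b^{(SS_a)}$ respects a change in the unit of measurement exactly when it is homogeneous of degree one. We therefore consider

$$\widehat f_b^{(\varphi)}=\widehat f_b\,\varphi(\widehat r),\qquad \widehat r=\widehat f_b^{(SS_a)}/\widehat f_b-1,\tag{2}$$

where the *rule* $\varphi$ is regular in the following sense.

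**A4.** The function $\psi(r)=\varphi(r)-1-r$ is locally Lipschitz on $\mathbb R$, and $\psi(0)=0$. Almost everywhere, $|\psi'(r)|\le C\min(|r|,1)$ and $|\psi(r)-r\psi'(r)|\le C$. The limit $\theta=\lim_{r\downarrow0}2\psi(r)/r^2$ exists.

Under A4, $G(u,v)=u\psi(v/u)$ is Lipschitz on $u>0$, so that (2) extends by continuity to $\widehat f_b=0$. The SS, JF, and TS rules are

$$1+r,\qquad e^r,\qquad \{1-(1-a)r/a\}^{-a/(1-a)},$$

with $\theta=0$, $1$, and $1/a$, respectively. The TS rule is $e^r$ when $a=1$.

We call $K$ unimodal if it is nonincreasing in $|u|$. In that case, $\widehat r\le a(1-a^{d/2})/(1-a)$, or $\widehat r\le d/2$ when $a=1$. We continue the JF and TS rules linearly beyond this bound. The estimators are unchanged, and A4 then holds.

The *hybrid* TS (or JF) rule equals the TS (or JF) rule for $r\ge0$, and $(1+r)_+$ for $r<0$. It gives a nonnegative estimator.

### 2.2. Corrections of any order

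Let $K$ be the standard Gaussian density, and let $p\ge2$. Define the Taylor polynomial

$$\widehat P(t;x)=\sum_{k=0}^{p-1}\frac{(bt)^k}{k!}\,\partial_b^k\widehat f_b(x).$$

The limiting additive estimator is $\widehat P(-1;x)$. Its kernel $K^{[p]}$ has order $2p$; for $d=1$, it is the kernel of Wand and Schucany (1990). We propose

$$\widehat f_b^{[p,\theta]}(x)=\widehat P(-1;x)+(-1)^p\,\theta\int_1^\infty\frac{\widehat P(t;x)_-}{t^{p+1}}\,dt.\tag{3}$$

For $p=2$ and $\widehat r\le1$, this is $\widehat f_b(1+\widehat r+\theta\widehat r_+^2/2)$. Taking the positive part of (3) cannot increase its error, so the improvements below are also attained by nonnegative estimators.

### 2.3. Amoroso kernels

For nonnegative data, and $\gamma>0$, $c\ge1$, the Amoroso kernel density estimator is

$$\widehat f_b(x)=\frac1n\sum_{i=1}^n\frac{\gamma X_i^{\rho-1}\exp[-\{X_i/(b\beta)\}^\gamma]}{(b\beta)^\rho\,\Gamma(\rho/\gamma)},\qquad \rho=\frac xb+c,\quad \beta=\frac{\rho\,\Gamma(\rho/\gamma)}{\Gamma((\rho+1)/\gamma)}.\tag{4}$$

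The gamma kernel is the case $c=\gamma=1$. We apply (1) and (2) to (4), with $a=1$, under the conditions used by IK.

**A5.** The sample is i.i.d. from a density $f\in C^4[0,\infty)$. The functions $f,\ldots,f^{(4)}$ are bounded, and $f^{(4)}$ is Hölder continuous with exponent $\eta\in(0,1]$. The functions $f'$, $f''$, $xf''$, $xf'''$, and $x^2f^{(4)}$ are square-integrable, and $\int x^{k+1}f<\infty$ for some $k>3+20/\eta$. The parameter $b$ is nonrandom, with $b\to0$ and $nb\to\infty$.

Put $\nu=2c\gamma$ and $\sigma(x)=\gamma^{1/2}f(x)/(2\sqrt{\pi x})$. The bias coefficients of IK are $B_1=Lf/(2\gamma)$ and $B_2=Mf/(8\gamma^2)$, where

$$Lf=xf''+\nu f',\qquad Mf=x^2f^{(4)}+\Big(2\nu+4-\frac{4\gamma}3\Big)xf'''+\{\nu^2+2\nu+2(\gamma-1)^2\}f''.$$

We quote two facts, valid under A5 (IK, Subsection 2.1, Remark 1, and Theorems 1, 3, and 4).

**F1.** For fixed $x>0$, the biases of $\widehat f_b$ and $\widehat f_b^{(SS_1)}$ are $bB_1+o(b)$ and $-b^2B_2+o(b^2)$. After centering and multiplication by $(nb^{1/2})^{1/2}$, their variances tend to $\sigma$ and $27\sigma/16$, and they are asymptotically normal with these variances.

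**F2.** Their MISEs are, respectively,

$$b^2\|B_1\|^2+n^{-1}b^{-1/2}\!\int\sigma+o(b^2+n^{-1}b^{-1/2}),$$

$$b^4\|B_2\|^2+\tfrac{27}{16}n^{-1}b^{-1/2}\!\int\sigma+o(b^4+n^{-1}b^{-1/2}).$$

## 3. Main results: improvement at every density

### 3.1. Classification of fourth-order rules

We call a rule *safe* if

$$\limsup\frac{MISE[\widehat f_b^{(\varphi)}]}{MISE[\widehat f_b^{(SS_a)}]}\le1\tag{5}$$

for every $f\in\mathcal F_4$ and every sequence $b$ satisfying A2. Define

$$N_f=\frac{(\Delta f)_-^2}{f},\qquad \tau=\frac{3a\mu_2^2}{\mu_4}\,\theta.$$

**Theorem 1** *Under Assumptions A1–A4, the rule $\varphi$ is safe if and only if*

$$\varphi(r)=1+r\ \text{ for all } r\in[-1,0],\qquad\text{and}\qquad 0\le\tau\le2.$$

*More precisely, the following statements hold.*

(i). *Suppose that $\varphi(r)=1+r$ on $[-1,0]$. For every $f\in\mathcal F_4$, we have $0<\|N_f\|<\infty$ and*

$$MISE[\widehat f_b^{(\varphi)}]=\Big(\frac{\mu_4b^2}{24a}\Big)^2\|\Delta^2f-\tau N_f\|^2+\frac{\|K_a\|^2}{nb^{d/2}}+o(b^4+n^{-1}b^{-d/2}).\tag{6}$$

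*If $\tau\ge0$, then*

$$\|\Delta^2f-\tau N_f\|^2\le\|\Delta^2f\|^2-\tau(2-\tau)\|N_f\|^2.\tag{7}$$

(ii). *If $\tau\notin[0,2]$, then $\|\Delta^2f-\tau N_f\|>\|\Delta^2f\|$ for some density $f\in C_c^\infty$.*

(iii). *If $\varphi(r)\ne1+r$ for some $r\in[-1,0]$, then there is a density $f\in C_c^\infty$ such that $\liminf n^{5/(d+5)}MISE[\widehat f_b^{(\varphi)}]>0$ for every sequence $b$ satisfying A2.*

The additive estimator is the case $\tau=0$ of (6), with the optimal rate $n^{-8/(d+8)}$. A safe rule with $0<\tau<2$ therefore has a strictly smaller AMISE, for every $b$ and every $f\in\mathcal F_4$.

Statement (iii) applies to every nonnegative rule that is differentiable at $r=-1$, since such a rule cannot have value $0$ and slope $1$ there. In particular, it applies to the TS and JF rules, and quantifies their familiar difficulty near zeros of $f$. Their upward halves, on the other hand, are always beneficial.

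**Corollary 2** *Suppose that Assumptions A1–A3 hold.*

(i). *If $K$ is unimodal, then the hybrid TS and JF estimators have a strictly smaller AMISE than $\widehat f_b^{(SS_a)}$, at every $f\in\mathcal F_4$.*

(ii). *Let $K$ be Gaussian, and let $f(x)=\prod_{i=1}^df_1(x_i)$, where $f_1\in H^4(\mathbb R)$ is a fixed positive density with $\int|f_1''|^6/f_1^4<\infty$. The optimal AMISE of the hybrid TS estimator, divided by that of $\widehat f_b^{(SS_a)}$, is $O(d^{-3})$ as $d\to\infty$.*

For the Laplace kernel, the comparison does not depend on an expansion of the bias.

**Theorem 3** *Let $d=1$ and $K(u)=e^{-|u|}/2$. Let $\varphi(r)=(1+r)_++r_+^2/(a-r)$ on the attainable range $r\le a/(1+\sqrt a)$, continued linearly. Write $f_b=E[\widehat f_b]$ and $A_b=E[\widehat f_b^{(SS_a)}]$. For every square-integrable density $f$ and every $b>0$,*

$$\|f_b\,\varphi(A_b/f_b-1)-f\|<\|A_b-f\|.$$

*Moreover, (5) holds under Assumptions A1 and A2 alone.*

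### 3.2. Every order

For $f\in\mathcal F_{2p}$, define

$$T_tf=\sum_{k=0}^{p-1}\frac{t^k}{k!}\Big(\frac\Delta2\Big)^kf,\qquad g=\frac1{p!}\Big(\frac\Delta2\Big)^pf,\qquad N_{p,f}=\int_0^\infty\frac{(T_tf)_-}{t^{p+1}}\,dt,$$

and put $c_p=p\sum_{k=1}^p1/k$.

**Theorem 4** *Let $K$ be Gaussian, $d\ge1$, $p\ge2$, and $\theta\ge0$. Under Assumptions A1 and A2, for every $f\in\mathcal F_{2p}$, we have $0<\|N_{p,f}\|<\infty$ and*

$$MISE[\widehat f_b^{[p,\theta]}]=b^{2p}\|g-\theta N_{p,f}\|^2+\frac{\|K^{[p]}\|^2}{nb^{d/2}}+o(b^{2p}+n^{-1}b^{-d/2}),\tag{8}$$

*where*

$$\|g-\theta N_{p,f}\|^2\le\|g\|^2-\theta(2/c_p-\theta)\|N_{p,f}\|^2.\tag{9}$$

For distinct $t_1,\ldots,t_p>0$, the Richardson extrapolation (generalized jackknife) of order $2p$ is

$$\sum_{j=1}^p\Big(\prod_{k\ne j}\frac{t_k}{t_k-t_j}\Big)\widehat f_{t_jb}.\tag{10}$$

**Corollary 5** *In the setting of Theorem 4, let $0<\theta<2/c_p$. At every $f\in\mathcal F_{2p}$, the estimator (3) has a strictly smaller optimal AMISE than the limiting additive estimator, and than every estimator (10) with fixed $t_1,\ldots,t_p$.*

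### 3.3. Nonnegative data

For the Amoroso kernel, $M$ is not the square of $L$, and the result depends on the parameters. Put

$$N=\frac{(Lf)_-^2}{f},\qquad \kappa=c(4\gamma-3)+3\gamma-4.$$

The curve $\kappa=0$ is $c=(4-3\gamma)/(4\gamma-3)$, with $3/4<\gamma\le1$. It ends at the gamma kernel.

**Theorem 6** *Let $\gamma>0$ and $c\ge1$. Suppose that Assumptions A4 and A5 hold, and that $\varphi(r)=1+r$ on $[-1,0]$. If $\|N\|<\infty$, then*

$$MISE[\widehat f_b^{(\varphi)}]=\frac{b^4}{64\gamma^4}\|Mf-\theta N\|^2+\frac{27}{16\,nb^{1/2}}\int_0^\infty\sigma+o(b^4+n^{-1}b^{-1/2}).\tag{11}$$

(i). *Suppose that $\kappa=0$. Then $0<\|N\|<\infty$ for every $f$ satisfying A5, and, for $\theta\ge0$,*

$$\|Mf-\theta N\|^2\le\|Mf\|^2-\theta(2\varrho-\theta)\|N\|^2,\qquad \varrho=\frac{\nu+1-4\gamma/3}{3(\nu-1)}>\frac13.$$

*For the gamma kernel, $2\varrho=10/9$. Hence, the hybrid estimator ($\theta=1$) has a strictly smaller AMISE than $\widehat f_b^{(SS_1)}$, at every such density.*

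(ii). *Suppose that $\kappa>0$. Then there is a smooth, compactly supported density for which $\|Mf-\theta N\|>\|Mf\|$ for all $\theta>0$, and $\|N\|<\infty$.*

**Remark 1** By Corollary 5 of IK, the hybrid gamma kernel estimator also has a smaller optimal AMISE than every $SS_a$ type gamma kernel estimator with $a<1$. For $f(x)=e^{-x}$, direct integration gives $\|Mf\|^2=583/36$ and $\|Mf-N\|^2=40/9-23e^{-4}/12$. The leading integrated squared bias thus falls by about $73\%$, and the optimal AMISE by about $13\%$.

## 4. Concluding remark

In the settings above, additive bias reduction leaves unused some information that the nonnegativity of $f$ gives about the remaining bias. Truncating the estimate at zero does not recover it, since the rule $(1+r)_+$ has $\tau=0$ in (6). The multiplicative methods do recover it where they raise the estimate.

The MISE comparisons are asymptotic, with $f$ fixed and $b$ nonrandom. The range of $\tau$ in Theorem 1 is sharp, but we do not claim this for the ranges of $\theta$ in Theorems 4 and 6. We have not settled the Amoroso kernels with $\kappa<0$ or $\gamma<0$, nor the orders above four on the half-line.

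## Appendix A: Proofs of the results in Section 3

### A1 Technical lemmas

We use the following standard facts.

- The weak derivatives of a Sobolev function vanish almost everywhere on its zero set.
- Suppose that a kernel has an integrable, radially decreasing majorant. Then the convolutions of a function with its dilates converge at every Lebesgue point, and are bounded by a multiple of the Hardy–Littlewood maximal function. The maximal operator is bounded on $L^2$ (Stein (1970; Chapters I and III)).

We also note that

$$f\in\mathcal F_{2k},\ k\ge1\quad\Longrightarrow\quad\Delta^kf<0\ \text{ on a set of positive measure}.\tag{A.1}$$

Indeed, $\int e^{-|x|^2/R^2}\Delta^kf=\int f\,\Delta^ke^{-|x|^2/R^2}\to0$ as $R\to\infty$. If $\Delta^kf\ge0$, monotone convergence gives $\Delta^kf=0$, and the Fourier transform gives $f=0$.

The first lemma shows that the nonlinear term does not affect the leading variance.

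**Lemma A.1** *Let $\widehat U(x)$ take values in $[0,\infty)\times\mathbb R^{p-1}$, with square-integrable mean $U(x)$. Let $\widehat A$ be a fixed linear form in $\widehat U$, with mean $A$. Suppose that $v_n\to0$, and that the following hold.*

(a). *$v_n^{-1}E|\widehat U-U|^2\le s_n$, where $s_n$ converges in $L^1$ to a function $s$ that vanishes on $\{f=0\}$.*

(b). *For almost every $x$ with $f(x)>0$, $U(x)\to(f(x),0,\ldots,0)$, and $v_n^{-1}|\widehat U(x)-U(x)|^2$ is uniformly integrable.*

(c). *$G$ is Lipschitz, and $G(0)=0$. For each $u>0$, its Lipschitz constant on a ball about $(u,0,\ldots,0)$ tends to zero with the radius.*

*Then, with $\beta_n=\|A+G(U)-f\|^2$,*

$$MISE[\widehat A+G(\widehat U)]=\beta_n+\int V[\widehat A(x)]dx+o(\beta_n+v_n).$$

**Proof** Put $z_n(x)=v_n^{-1}E[\{G(\widehat U(x))-G(U(x))\}^2]$, so that $z_n\le Cs_n$. At a point as in (b), both $U$ and $\widehat U$ tend to $(f(x),0,\ldots,0)$, the latter in probability. By (c), the bounded ratio $|G(\widehat U)-G(U)|/|\widehat U-U|$ tends to zero in probability. Uniform integrability gives $z_n(x)\to0$. Therefore,

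$$\int z_n\le\int\min(z_n,Cs)+C\int|s_n-s|\to0.$$

The MISE of $\widehat A+G(U)$ is exactly $\beta_n+\int V[\widehat A]$, which is $\beta_n+O(v_n)$. The Cauchy–Schwarz inequality completes the proof. □

**Remark A.1** Condition (c) holds for $G(u,v)=u\psi(v/u)$ under A4, because its gradient is $(\psi-r\psi',\psi')$, with $r=v/u$.

Conditions (a) and (b) hold under A1 and A2, with $v_n=n^{-1}b^{-d/2}$, if the components of $\widehat U$ are convolution estimators whose kernels $k_j$ are $O((1+|u|)^{-d-5})$ and have integrals $1,0,\ldots,0$. Indeed,

$$v_n^{-1}V[\widehat U_j(x)]=\int k_j^2(u)f(x-\sqrt b\,u)du-b^{d/2}U_j^2(x)$$

tends to $\|k_j\|^2f$ in $L^1$. At a Lebesgue point of $f$, the means converge, and the fourth central moments are $O(v_n^2+v_n^3)$.

The next lemma evaluates the nonlinear term without a lower bound on $f$.

**Lemma A.2** *Let $f_b\ge0$ and $A_b$ be functions such that, in $L^2$,*

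$$b^{-2}(f_b-f-bB_1)\to B_2,\qquad b^{-2}(A_b-f)\to-B_2/a.\tag{A.2}$$

*Suppose that $B_1=B_2=0$ almost everywhere on $\{f=0\}$, and that $Q=(B_1)_-^2/f\in L^2$. If A4 holds and $\psi=0$ on $[-1,0]$, then $b^{-2}G(f_b,A_b-f_b)\to\theta Q/2$ in $L^2$.*

**Proof** Put $D=A_b-f_b$ and $R_b=|A_b-f|+|f_b-f-bB_1|$. We first show that

$$|G(f_b,D)|\le C(b^2Q+R_b).\tag{A.3}$$

If $D\le0$, the bound $|\psi(r)|\le C(1+r)_-$ gives $|G|\le C(A_b)_-\le C|A_b-f|$.

If $D>0$, the bound $|\psi(r)|\le Cr^2/(1+2r)$ gives $|G|\le CD^2/(A_b+D)$. The function $v^2/(u+v)$ is Lipschitz on $[0,\infty)^2$. The point $(A_b,D)$ lies within $2R_b$ of $(f,b(B_1)_-)$, where this function is at most $b^2Q$. This proves (A.3).

Every sequence $b\to0$ has a subsequence along which $b^{-2}R_b\to(1+1/a)|B_2|$ almost everywhere, with a square-integrable majorant. On $\{f=0\}$, (A.3) then gives $b^{-2}G\to0$. On $\{f>0\}$, we have $f_b\to f$ and $D/(bf_b)\to-B_1/f$, so that $b^{-2}G\to\theta Q/2$. Dominated convergence applies by (A.3). □

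### A2 Integral inequalities

**Lemma A.3** (i). *Every $f\in\mathcal F_4$ satisfies $0<\|N_f\|^2\le\langle\Delta^2f,N_f\rangle<\infty$.*

(ii). *The infimum of $\langle\Delta^2f,N_f\rangle/\|N_f\|^2$ over densities in $C_c^\infty$ equals one.*

**Proof** (i). First, suppose that $f$ and all its derivatives are bounded and square-integrable. For $\epsilon>0$, put

$$F=f+\epsilon,\qquad w=(\Delta f)_-,\qquad W=w/F,\qquad N_\epsilon=FW^2.$$

Since $w=FW$, the product rule gives

$$\nabla w\cdot\nabla N_\epsilon=2F^2W|\nabla W|^2+\nabla F\cdot\nabla(FW^3).\tag{A.4}$$

Both $N_\epsilon$ and $FW^3$ belong to $H^1$, and their gradients vanish where $w=0$. The left side of (A.4) therefore integrates to $\langle\Delta^2f,N_\epsilon\rangle$. The last term integrates to $\int wFW^3=\|N_\epsilon\|^2$. Thus,

$$\langle\Delta^2f,N_\epsilon\rangle-\|N_\epsilon\|^2=2\int W|\nabla w-W\nabla f|^2\ge0,\tag{A.5}$$

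and, in particular, $\|N_\epsilon\|\le\|\Delta^2f\|$.

For a general $f\in\mathcal F_4$, apply this to Gaussian mollifications of $f$, with $\epsilon$ fixed. The corresponding functions $N_\epsilon$ converge almost everywhere and are bounded in $L^2$, so they also converge weakly. By Fatou's lemma, $\|N_\epsilon\|^2\le\langle\Delta^2f,N_\epsilon\rangle$ persists in the limit. As $\epsilon\downarrow0$, $N_\epsilon$ increases to $N_f$ and stays bounded in $L^2$. This proves the inequality. By (A.1), $\|N_f\|>0$.

(ii). Let $h$ be the radial solution of $\Delta h=-h$ with $h(0)=1$. Choose a closed ball slightly larger than the first nodal ball of $h$, on which the radial derivative of $h$ is negative except at the origin.

Let $\chi$ vanish on $(-\infty,-1]$, and let $\chi''$ be the probability density proportional to $\exp\{-1/(1-s^2)\}$ on $(-1,1)$. Then $\chi(s)=s$ for $s\ge1$, $\chi(s)\ge s_+$, $0\le\chi'\le1$, and $|\chi'''|\le C(\chi'')^{7/8}$.

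For small $\delta>0$, set $f=\delta\chi(h/\delta)$ in the ball, and $f=0$ outside. This function is in $C_c^\infty$, and its normalization does not affect the ratio. We have

$$\Delta f=\delta^{-1}\chi''|\nabla h|^2-\chi'h.$$

Hence, $w\le f$ everywhere, and $w=f$ where $h\ge\delta$.

The shell $\{|h|<\delta\}$ has volume $O(\delta)$, and $|\nabla h|$ is bounded away from zero on it. At its points with $w>0$, we must have $\chi''\le C\delta^2$. There, $|\chi'''|\le C\delta^{7/4}$, and consequently $|\nabla w|\le C\delta^{-1/4}$.

Let $\epsilon\downarrow0$ in (A.5), using $W\le1$ and bounded convergence. Only the shell contributes, so that $\langle\Delta^2f,N_f\rangle-\|N_f\|^2=O(\delta^{1/2})$. Since $\|N_f\|$ is bounded away from zero, the result follows. □

**Lemma A.4** *Let $P$ be a real polynomial of degree at most $p-1$, with $P(0)>0$, and put $I=\int_0^\infty P(t)_-t^{-p-1}dt$. Then*

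$$I^2\le c_p\int_0^\infty P(t)_-^2\,t^{-2p-1}dt,\qquad I\le c_p\sup_{t>0}t^{-p}P(t)_-.$$

**Proof** Put $q(y)=y^{p-1}P(1/y)$. The first inequality becomes

$$\Big(\int_0^\infty q_-\,dy\Big)^2\le c_p\int_0^\infty yq_-^2\,dy.$$

The Jacobi polynomials $\pi_k(y)=P_k^{(0,1)}(2y-1)$ are orthogonal on $[0,1]$ for the weight $y$. They satisfy $\int_0^1y\pi_k^2=1/(2k+2)$ and $\int_0^1\pi_k=(-1)^k/(k+1)$. Rescale an interval $[y_1,y_2]\subset[0,\infty)$ to $[0,1]$, and expand $q$ in $\pi_0,\ldots,\pi_{p-1}$. The Cauchy–Schwarz inequality gives

$$\Big(\int_{y_1}^{y_2}q\Big)^2\le\Big(\sum_{k=1}^p\frac2k\Big)\int_{y_1}^{y_2}(y-y_1)q^2\le\frac{2c_p}p\int_{y_1}^{y_2}yq^2.$$

The polynomial $q$ has a positive leading coefficient and at most $p-1$ sign changes. The support of $q_-$ in $[0,\infty)$ therefore consists of at most $p/2$ bounded intervals. Summing over them, with the Cauchy–Schwarz inequality, proves the first claim.

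The second claim follows, because $\int P_-^2t^{-2p-1}dt\le I\sup_t t^{-p}P(t)_-$. □

**Lemma A.5** *Let $f\in\mathcal F_{2p}$. Let $f_s$ and $g_s$ be the convolutions of $f$ and $g$ with the $N(0,sI_d)$ density, with $f_0=f$, and put $g^*=\sup_{s>0}|g_s|\in L^2$. Then, almost everywhere, $N_{p,f_s}\le c_pg^*$ for all $s\ge0$. Moreover,*

$$0<\|N_{p,f}\|^2\le c_p\langle g,N_{p,f}\rangle.$$

**Proof** For almost every $x$, the function $s\mapsto f_s(x)$ belongs to $C^p[0,\infty)$, and its $k$th derivative is $(\Delta/2)^kf_s(x)$. Taylor's formula and $f_{s+t}\ge0$ give

$$t^{-p}(T_tf_s)_-\le g^*\qquad(s\ge0,\ t>0).\tag{A.6}$$

Lemma A.4 yields the pointwise bound wherever $f_s>0$. In the remaining case, $s=0$ and $f(x)=0$, the polynomial $T_tf(x)$ vanishes identically for almost every such $x$. By (A.1) with $k=p-1$, we have $\|N_{p,f}\|>0$.

Write $T=T_tf\in H^2$ and $e(t)=\|T_-\|^2$. The polynomial $T$ solves a heat equation whose source is the leading bias:

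$$\partial_tT=\tfrac12\Delta T-p\,t^{p-1}g.$$

Since $\langle T_-,\Delta T\rangle=\|\nabla T_-\|^2\ge0$, we obtain

$$e'(t)=-2\langle T_-,\partial_tT\rangle\le2p\,t^{p-1}\langle g,T_-\rangle.$$

Multiply by $t^{-2p}/(2p)$, integrate by parts over $[\delta,R]$, and discard the nonnegative boundary term at $R$. This gives

$$\int_\delta^R\frac{\langle g,T_-\rangle}{t^{p+1}}dt\ge\int_\delta^R\frac{e(t)}{t^{2p+1}}dt-\frac{e(\delta)}{2p\,\delta^{2p}}.$$

For almost every $x$, $T_-$ is zero for all small $t$. By (A.6) and dominated convergence, $e(\delta)/\delta^{2p}\to0$ as $\delta\downarrow0$. Fubini's theorem applies, because $N_{p,f}\in L^2$. Letting $\delta\downarrow0$ and $R\to\infty$, and using Lemma A.4, we conclude that

$$\langle g,N_{p,f}\rangle\ge\int\!\!\int_0^\infty\frac{(T_tf)_-^2}{t^{2p+1}}\,dt\,dx\ge\frac{\|N_{p,f}\|^2}{c_p}.\qquad\square$$

For the half-line, put $u=Lf$ and $m=\nu+1-4\gamma/3$. A comparison of coefficients gives

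$$Mf=(xu')'+mu'+\frac{2\gamma}3\,\kappa f''.\tag{A.7}$$

**Lemma A.6** *If $\kappa=0$ and $f$ satisfies A5, then $0<\varrho\|N\|^2\le\langle Mf,N\rangle<\infty$.*

**Proof** On the curve $\kappa=0$, we have $\nu\ge2$ and $m-(\nu-1)\in[2/3,1)$. Hence, $\varrho=m/\{3(\nu-1)\}\in(1/3,2/3)$.

The Sobolev inequality on $S=[x,x+\sqrt x]$ gives, for $k\le3$ and $x\to\infty$,

$$|f^{(k)}(x)|\le Cx^{-k/2-1/4}\{\|f\|_{L^2(S)}+x^2\|f^{(4)}\|_{L^2(S)}\}=O(x^{-k/2-1/4}).$$

Thus, $u=O(x^{-1/4})$ and $u'=O(x^{-3/4})$.

Fix $\epsilon>0$, and put $F=f+\epsilon$, $w=u_-$, $W=w/F$, and $N_\epsilon=FW^2$. The boundary terms that arise below are $xu'N_\epsilon$, $xF'FW^3$, and $F^2W^3$, all of which vanish at infinity. With integrals over $[0,R]$, define

$$J=\int N_\epsilon^2,\qquad D=\int xF^2W(W')^2,\qquad X=\int FF'W^3,\qquad Y=\int xF'(FW^3)'.$$

As $R\to\infty$, (A.7), (A.4), and integration by parts give

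$$\int Mf\cdot N_\epsilon=2D+Y-m\int w'N_\epsilon+o(1),$$

$$\int w'N_\epsilon=\frac X3-\frac{F^2W^3(0)}3+o(1),\qquad Y=J+(\nu-1)X+o(1).$$

The last relation uses $(xF')'=u-(\nu-1)F'$. Also, $Y\ge-9D/4$, because

$$F'(FW^3)'=W\big(F'W+\tfrac32FW'\big)^2-\tfrac94F^2W(W')^2.$$

Eliminating $X$, and using $0<1-\varrho<8/9$, we get

$$\int Mf\cdot N_\epsilon\ge\varrho J+2D+(1-\varrho)Y+o(1)\ge\varrho J+o(1).$$

It follows that $\|N_\epsilon\|\le\|Mf\|/\varrho$. Let $R\to\infty$, and then $\epsilon\downarrow0$, to obtain the inequality.

Finally, if $N=0$ almost everywhere, then $(x^\nu f')'=x^{\nu-1}Lf\ge0$. This makes $f$ nondecreasing, which is impossible for a density. □

### A3 Proofs of Theorems 1, 3, 4, and 6 and Corollaries 2 and 5

**Proof of Theorem 1** Write $f_b=E[\widehat f_b]$ and $A_b=E[\widehat f_b^{(SS_a)}]$. By Remark A.1, Lemma A.1 applies to $\widehat U=(\widehat f_b,\widehat f_b^{(SS_a)}-\widehat f_b)$. It gives

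$$MISE[\widehat f_b^{(\varphi)}]=\{1+o(1)\}\Big\{\|A_b+G(f_b,A_b-f_b)-f\|^2+\frac{\|K_a\|^2}{nb^{d/2}}\Big\}.\tag{A.8}$$

(i). The Fourier transforms of $K$ and $K_a$ are bounded. Near zero, they equal

$$1-\frac{\mu_2}2|\xi|^2+\frac{\mu_4}{24}|\xi|^4+o(|\xi|^4)\qquad\text{and}\qquad1-\frac{\mu_4}{24a}|\xi|^4+o(|\xi|^4).$$

Plancherel's theorem and dominated convergence give (A.2), with $B_1=\mu_2\Delta f/2$ and $B_2=\mu_4\Delta^2f/24$. By Lemmas A.2 and A.3 (i),

$$b^{-2}(A_b+G-f)\to-\frac{\mu_4}{24a}\Delta^2f+\frac{\theta\mu_2^2}8N_f=-\frac{\mu_4}{24a}(\Delta^2f-\tau N_f)$$

in $L^2$, which proves (6). Inequality (7) follows from Lemma A.3 (i) and

$$\|\Delta^2f-\tau N_f\|^2-\|\Delta^2f\|^2=\tau^2\|N_f\|^2-2\tau\langle\Delta^2f,N_f\rangle.$$

(ii). The last expression is positive for every $f$ if $\tau<0$. If $\tau>2$, it is positive for some $f$, by Lemma A.3 (ii).

(iii). Choose a density $f\in C_c^\infty$ that equals $c_0x_1^2$ on $[-1,1]^d$, where $c_0>0$. Uniformly in $x$, $f_b=f+bB_1+O(b^2)$ and $A_b=f+O(b^2)$. At the points of this cube with $x_1=\sqrt b\,y$, the homogeneity and Lipschitz continuity of $G$ give

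$$A_b+G(f_b,A_b-f_b)-f=c_0b\,(y^2+\mu_2)\,\psi\Big(-\frac{\mu_2}{y^2+\mu_2}\Big)+O(b^2).$$

The argument of $\psi$ ranges over $[-1,0)$. The coefficient of $b$ is therefore bounded away from zero on some interval of $y$. By (A.8), the MISE is eventually at least $C^{-1}(b^{5/2}+n^{-1}b^{-d/2})$, and hence at least $C^{-1}n^{-5/(d+5)}$.

Statement (i) proves the sufficiency in the classification. Necessity follows from (6), (ii), and (iii), with $b=n^{-2/(d+8)}$. □

**Proof of Corollary 2** (i). The first marginal of $K$ is symmetric and unimodal, and hence is a scale mixture of centered uniform laws. Therefore, $\mu_4/\mu_2^2\ge9/5$. For $\theta=1$ or $1/a$, this gives $0<\tau\le5/3$, and Theorem 1 (i) applies.

(ii). Here, $\tau=1$. Let $\xi_1,\ldots,\xi_d$ be independent, with density $f_1^2/\|f_1\|^2$, and put

$$Y_i=\frac{f_1''}{f_1}(\xi_i),\qquad Z_i=\frac{f_1^{(4)}}{f_1}(\xi_i)-Y_i^2,\qquad S=\sum_{i=1}^dY_i.$$

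Integration by parts shows that $E[Y_1]<0$ and $E[Z_1]=0$. By assumption, $E[Y_1^6]$ and $E[Z_1^2]$ are finite.

At the point $(\xi_1,\ldots,\xi_d)$, we have $\Delta^2f/f=S^2+\sum Z_i$ and $N_f/f=S_-^2$. Also,

$$E[S_+^4]\le\frac{E[(S-E[S])^6]}{(E[S])^2}=O(d).$$

It follows that

$$\frac{\|\Delta^2f-N_f\|^2}{\|\Delta^2f\|^2}=\frac{E[(S_+^2+\sum Z_i)^2]}{E[(S^2+\sum Z_i)^2]}\le\frac{O(d)}{(E[S^2])^2}=O(d^{-3}).$$

The ratio of the optimal AMISEs is this quantity raised to the power $d/(d+8)$, which is again $O(d^{-3})$. □

**Proof of Theorem 3** Let $h$ be the convolution of $f$ with the two Laplace kernels whose parameters are $b$ and $b/a$. The Fourier multiplier is $\{(1+b\xi^2)(1+b\xi^2/a)\}^{-1}$, so $h\in\mathcal F_4$. For every $a\in(0,1]$, a comparison of multipliers gives

$$f_b=h-\frac bah'',\qquad A_b-f_b=-bh'',\qquad A_b-f=-\frac{b^2}ah^{(4)}.$$

With $r=A_b/f_b-1$, it follows that $f_b\,r_+^2/(a-r)=b^2N_h/a$. Thus, $f_b\varphi(r)$ is the positive part of

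$$f-\frac{b^2}a(h^{(4)}-N_h).$$

Lemma A.3 (i) gives $\|h^{(4)}-N_h\|<\|h^{(4)}\|$, which proves the first claim. The second follows from (A.8), whose proof uses no smoothness of $f$. □

**Proof of Theorem 4** We apply Lemma A.1 and Remark A.1, with $\widehat U_k=b^k\partial_b^k\widehat f_b/k!$, $\widehat A=\widehat P(-1;\cdot)$, and $G=(-1)^p\theta\Psi$, where

$$\Psi(u)=\int_1^\infty\Big(\sum_{k=0}^{p-1}u_kt^k\Big)_-t^{-p-1}dt.$$

The function $\Psi$ is Lipschitz, because $t^{k-p-1}\le t^{-2}$ for $t\ge1$. Given $R>1$ and $u_0>0$, the polynomial is positive on $[1,R]$ throughout a small ball about $(u_0,0,\ldots,0)$. The Lipschitz constant on that ball is $O(1/R)$, so condition (c) holds.

By Taylor's formula, $b^{-p}(A-f)\to-(-1)^pg$ almost everywhere, with majorant $g^*$. A change of variable and Lemma A.5 give

$$b^{-p}\Psi(U)=\int_b^\infty(T_tf_b)_-\,t^{-p-1}dt\le c_pg^*.$$

At almost every point with $f>0$, the coefficients of $T_tf_b$ converge to those of $T_tf$. For small $b$, the integrand vanishes on a fixed neighborhood of $t=0$. The integral therefore tends to $N_{p,f}$.

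At almost every point with $f=0$, the function $s\mapsto f_s$ and its first $p$ derivatives vanish at $s=0$. There, $U=o(b^p)$, and so $b^{-p}\Psi(U)\to0=N_{p,f}$.

Dominated convergence now gives

$$b^{-p}\{A+G(U)-f\}\to-(-1)^p(g-\theta N_{p,f})$$

in $L^2$, which proves (8). Inequality (9) follows from Lemma A.5. □

**Proof of Corollary 5** The limiting additive estimator is the case $\theta=0$ of Theorem 4. It remains to show that (10) is no better than it.

By rescaling $b$, we may assume that $\prod t_j=1$. Let $E_1,\ldots,E_p$ be independent standard exponential variables, and put $z=b|\xi|^2/2$. The Fourier multiplier of (10) is

$$P\Big[\sum_jE_j/t_j>z\Big],$$

and the limiting estimator corresponds to $t_1=\cdots=t_p=1$. One minus this multiplier is at most $z^p/p!$, and is asymptotic to $z^p/p!$ as $z\to0$. All these estimators therefore have the leading integrated squared bias $b^{2p}\|g\|^2$.

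The multiplier is smallest when the $t_j$ are equal (Bon and Păltănea (1999)). Indeed, as in Yu (2011), Prékopa's theorem shows that $P[\sum E_j/t_j\le z]$ is log-concave in $(\log t_1,\ldots,\log t_p)$, and it is also symmetric. By Plancherel's theorem, the variance constant of (10) is at least $\|K^{[p]}\|^2$. □

**Proof of Theorem 6** The biases, and $n$ times the variances, depend on $b$ but not on $n$. Use F2 once with $n\asymp b^{-2}$ and once with $n\asymp b^{-5}$. This shows that the upper limit of each normalized integrated variance, and of each normalized integrated squared bias, is at most the integral of its pointwise limit in F1.

By the Riesz–Scheffé lemma, the two normalized variances converge in $L^1$. For the same reason, $b^{-2}(A_b-f)\to-B_2$ in $L^2$, where $A_b=f_b-b\,\partial_bf_b$.

Since $\partial_s\{(f_s-f)/s\}=-(A_s-f)/s^2$, we also have

$$b^{-2}(f_b-f-bB_1)=-\frac1b\int_0^b\frac{A_s-f}{s^2}\,ds\to B_2\quad\text{in }L^2.$$

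Thus, (A.2) and condition (a) of Lemma A.1 hold, with $v_n=n^{-1}b^{-1/2}$. Condition (b) follows from F1, because convergence in law, together with convergence of second moments, implies uniform integrability of the squares. Lemmas A.1 and A.2 yield (11).

(i). The inequality follows from Lemma A.6. For the gamma kernel, $\nu=2$ and $\varrho=5/9$. To check A4 for its hybrid rule, put $y=X_i/b$ and $z=x/b$. Applying $-b\,\partial_b$ to the logarithm of the kernel gives

$$1+z\log y+z-y-z\frac{\Gamma'(z+1)}{\Gamma(z+1)}\le1+z\Big\{\log z-\frac{\Gamma'(z+1)}{\Gamma(z+1)}\Big\}\le1.$$

Hence, $\widehat r\le1$, and the rule may be continued linearly beyond $r=1$.

(ii). If $\kappa>0$, then $\gamma>3/4$, and so $\nu>1$. Take nonzero, nonnegative functions $u_0\in C_c^\infty(1,2)$ and $u_1\in C_c^\infty(3,4)$, and put

$$h_\delta(x)=1+\int_0^xy^{-\nu}\int_0^ys^{\nu-1}\{u_0(s)-\delta u_1(s)\}\,ds\,dy.$$

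For small $\delta\ge0$, this function is smooth, bounded, and nondecreasing, and $Lh_\delta=u_0-\delta u_1$. On $(3,4)$, we have $h_0''=-\nu h_0'/x<0$. By (A.7),

$$\int Mh_\delta\,\frac{(Lh_\delta)_-^2}{h_\delta}=\frac{2\gamma\kappa}3\,\delta^2\int\frac{h_0''u_1^2}{h_0}+O(\delta^3).$$

Fix $\delta>0$ for which this is negative.

Let $\zeta\ge0$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$, and put $f(x)=h_\delta(x)\zeta^4(x/R)$. On $[R,2R]$, we have $|Lf|\le CR^{-1}\zeta^2(x/R)$, so that $N=O(R^{-2})$; also, $Mf=O(R^{-2})$ there. The cutoff therefore changes the integral by $O(R^{-3})$.

For large $R$, we obtain $\langle Mf,N\rangle<0$ and $\|N\|<\infty$. Normalizing $f$ to be a density completes the proof. □

## References

Bernis, F. (1996) "Integral inequalities with applications to nonlinear degenerate parabolic equations", in *Nonlinear Problems in Applied Mathematics*, Philadelphia: SIAM, 57–65.

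Bon, J.-L. and Păltănea, E. (1999) "Ordering properties of convolutions of exponential random variables", *Lifetime Data Analysis*, 5, 185–192.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Hall, P. and Tao, T. (2002) "Relative efficiencies of kernel and local likelihood density estimators", *Journal of the Royal Statistical Society, Series B*, 64, 537–547.

Igarashi, G. and Kakizawa, Y. (2015) "Bias corrections for some asymmetric kernel estimators", *Journal of Statistical Planning and Inference*, 159, 37–63.

Igarashi, G. and Kakizawa, Y. (2017) "Limiting bias-reduced Amoroso kernel density estimators for nonnegative data", Department of Policy and Planning Sciences Discussion Paper Series No. 1349, University of Tsukuba.

Igarashi, G. and Kakizawa, Y. (2020) "Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval", *Journal of Nonparametric Statistics*, 32, 617–647.

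James, W. and Stein, C. (1961) "Estimation with quadratic loss", *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 361–379.

Jones, M. C. and Foster, P. J. (1993) "Generalized jackknifing and higher order kernels", *Journal of Nonparametric Statistics*, 3, 81–94.

Jones, M. C. and Signorini, D. F. (1997) "A comparison of higher-order bias kernel density estimators", *Journal of the American Statistical Association*, 92, 1063–1073.

Jüngel, A. and Matthes, D. (2006) "An algorithmic construction of entropies in higher-order nonlinear PDEs", *Nonlinearity*, 19, 633–659.

Mynbaev, K. T., Nadarajah, S., Withers, C. S. and Aipenova, A. S. (2014) "Improving bias in kernel density estimation", *Statistics and Probability Letters*, 94, 106–112.

Naito, K. (2004) "Semiparametric density estimation by local $L_2$-fitting", *The Annals of Statistics*, 32, 1162–1191.

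Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

Phillips, R. S. (1962) "Semi-groups of positive contraction operators", *Czechoslovak Mathematical Journal*, 12, 294–313.

Schucany, W. R. and Sommers, J. P. (1977) "Improvement of kernel type density estimators", *Journal of the American Statistical Association*, 72, 420–423.

Stein, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press.

Terrell, G. R. and Scott, D. W. (1980) "On improving convergence rates for nonnegative kernel density estimators", *The Annals of Statistics*, 8, 1160–1163.

Wand, M. P. and Schucany, W. R. (1990) "Gaussian-based kernels", *Canadian Journal of Statistics*, 18, 197–204.

Yu, Y. (2011) "Some stochastic inequalities for weighted sums", *Bernoulli*, 17, 1044–1053.
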